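# The Price of Non-segmental Priors in Bayesian Detection of Multiple Change-points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior for a step signal is *non-segmental* if, given the successive levels, it places the change-points uniformly at random. The spike-and-slab prior on jump heights of Zhong, Ma, Zhang and Liu is an example. We determine, up to constants, how well the posterior of such a prior can recover the signal and detect its change-points at the same time. Consider $n$ independent Gaussian observations of unit variance, with at most $K$ mean shifts and segments of length at least $D$, where $2\le K\le L=n/D$ and $L$ grows polynomially in $n$. Suppose that the posterior contracts at squared-error rate $KR$; the minimax order of $R$ is $\log(eL/K)$. For every data-independent non-segmental prior, consistent detection of jumps of height at least $h$ then requires
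$$Dh^2\gtrsim \log n\cdot\max\{1,\min(D,R^{-1}\log n)\}.$$
We construct a prior, tuned to $K,D,R,h$, that attains this bound. With a minimum segment length added to that prior, $Dh^2\gtrsim\log n$ suffices. In particular, if $K\asymp L$ and $D\ge\log n$, the best detection threshold of a minimax non-segmental posterior is of order $\log^2n$. At any fixed multiple of the usual threshold $\log n$, such a posterior makes $K^{1-o(1)}$ detection errors in the worst case, with probability bounded away from zero.

***Keywords*—** Change-point, Lower bound, Posterior contraction, Selection consistency, Spike-and-slab

## 1 Introduction

A posterior distribution for a step signal is expected to recover the signal and to report where it changes. Zhong et al. (2022) proposed to do both without modeling the segments. Their NOSE prior scatters jumps uniformly over the design points and shrinks the jump heights. In a sequence model that treats the differenced data as independent, they give a contraction rate $K\log(L/K)$ for the jump heights. Here $L\approx n/D$, and $D$ is the presumed minimum spacing. For fixed $K$ and a data-dependent slab, they also give selection consistency above a cut-off of order $\sqrt{K\log(L/K)}$.

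We ask how far such a pair of guarantees can be improved in the original observation model, if the prior may be arbitrary apart from the uniform placement of its jumps.

An example shows that there is a limit. Take $K=D=\lfloor\sqrt n\rfloor$. The signal can be recovered with squared error of order $K$, and jumps of height $h$ can be detected once $Dh^2\gtrsim\log n$. We show that one prior achieves both, but that no non-segmental prior does. A non-segmental posterior with error of order $K$ needs $Dh^2\gtrsim\log^2n$. One that is consistent at $Dh^2\asymp\log n$ has error at least of order $K\log n$.

The heuristic reason is as follows. A non-segmental prior charges the same for a wide bump of height $h$ as for a thin one. Thin bumps are almost invisible to the likelihood, so excluding them everywhere requires a charge of order $\log K$. Contraction at rate $KR$ lets the charge grow with $h$ at slope at most $\sqrt{RD}$. Hence $h\sqrt{RD}\gtrsim\log K$. A general prior has dependent heights and no well-defined charge per bump, so our proof works with the log marginal likelihood instead.

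### 1.1 Step curves and non-segmental priors

We observe
$$y=\theta+\varepsilon,\qquad \varepsilon\sim N(0,I_n).$$
A curve $\theta\in\mathbb R^n$ has jump heights $d_i(\theta)=\theta_{i+1}-\theta_i$ and change-points $S(\theta)=\{i:d_i(\theta)\ne0\}$. Its values on successive segments are its *levels*. For positive integers $K,D$ and a number $E>0$, let
$$\Theta=\{\theta:|S(\theta)|\le K,\ \text{all segments have length at least }D\},$$
$$\Theta_E=\{\theta\in\Theta:\ D\,d_i(\theta)^2\ge E\text{ for all }i\in S(\theta)\}.$$
Throughout,
$$L=n/D,\qquad 2\le K\le L,\qquad h=\sqrt{E/D},\qquad R_0=\log(eL/K).$$

**Definition.** A prior $\pi$ on $\mathbb R^n$ is *non-segmental* if, given the number $k$ of change-points and the sequence of $k+1$ levels, the set of change-points is uniform over the $k$-subsets of $\{1,\dots,n-1\}$.

The joint law of $k$ and the levels is unrestricted. It may depend on $n,K,D,E$, but not on the data. The class contains every prior whose jump vector is exchangeable given the first level. It therefore contains the NOSE prior with any data-independent slab and any hyperprior. It also contains the prior of Yao (1984), which has independent levels and geometric segment lengths.

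### 1.2 Recovery and detection

Write $\vartheta$ for a draw from the posterior $\Pi(\cdot\mid y)$. Let TP be the number of points of $S(\theta)$ that have a point of $S(\vartheta)$ at distance at most $D/4$. The number of missed or spurious change-points is
$$\operatorname{err}(\vartheta,\theta)=|S(\vartheta)|+|S(\theta)|-2\,\mathrm{TP}.$$
A sequence of priors *attains* $(R,E)$ if, as $n\to\infty$,
$$\sup_{\theta\in\Theta}\mathbb E_\theta\Pi\{\|\vartheta-\theta\|^2>KR\mid y\}\to0
\quad\text{and}\quad
\sup_{\theta\in\Theta_E}\mathbb E_\theta\Pi\{\operatorname{err}(\vartheta,\theta)>0\mid y\}\to0 .$$
The second condition asks for the right number of change-points, with only rough locations.

### 1.3 A shrinkage prior for $\theta$

Given $R\in[R_0,2\log n]$, put $s=\sqrt{R/D}$ and
$$\rho(x)=\min\{R|x/s|+R|x/s|^{4/5},\ a_2\log n\},\qquad g(x)=\frac{e^{-a_1R}}{Ds}\,e^{-\rho(x)}.$$
In the coordinates $(\vartheta_1,d_1,\dots,d_{n-1})$, let $\mu$ be the product of Lebesgue measure and $n-1$ copies of $\delta_0+g(x)\,dx$. Our prior is
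$$\pi(d\vartheta)\propto e^{-\|\vartheta\|_*/n^2}\,\{1_{\mathcal H}(\vartheta)+e^{-a_3KR}\}\,\mu(d\vartheta),\qquad \|\vartheta\|_*=|\vartheta_1|+\sum_i|d_i|.\tag{1}$$
Here $a_1,a_2,a_3$ are absolute constants, and $\mathcal H$ is one of two sets:

- $\mathcal H_1$ consists of the curves whose non-zero jumps all have size at least $h/2$.
- $\mathcal H_2$ consists of the curves in $\mathcal H_1$ whose segments all have length at least $2\lceil D/4\rceil-1$.

With $\mathcal H_1$ the jumps are exchangeable and the prior is non-segmental. The linear part of $\rho$ has the slope $\sqrt{RD}$ of the heuristic above. The concave part discourages splitting a jump. The factor in braces favors curves with no small jump, and the first factor makes the prior proper.

### 1.4 Related work

**Limits of change-point inference.** For $D=1$, the minimax rate $KR_0$ is due to Gao, Han and Zhang (2020). The logarithmic detection threshold is studied by Chan and Walther (2013), Frick, Munk and Sieling (2014), Wang, Yu and Rinaldo (2020) and Verzelen et al. (2020). Martin and Shen (2017) study contraction for empirical priors. Green (1995) already recommended priors that discourage short segments. Our results identify a setting in which a prior must take segment lengths into account, and quantify the loss if it does not.

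**Estimation versus selection.** Conflicts between minimax estimation and consistent selection appear in Yang (2005) and Leeb and Pötscher (2008). Two results are closest to ours.

Lian (2008) shows, for a bounded number of change-points, that a consistent posterior cannot contract uniformly at the parametric rate. His argument applies to every prior and does not quantify the loss.

Song and Cheng (2018) show, for $k$-sparse normal means, that excluding all false positives forces risk of order $k\log n$. They deduce that monotone selection-consistent estimators are not minimax under near-linear sparsity. They also escape the conflict with a non-monotone estimator that penalizes only small coefficients. The factor in braces in (1) uses this idea, together with the non-local priors of Johnson and Rossell (2012).

Our lower bound assumes no monotonicity, independence or tail condition, so such devices cannot evade it. It is effective under polynomial sparsity, it separates one class of priors from another, and it has a matching upper bound. We know of no earlier result giving this trade-off.

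Section 2 states the results, Section 3 discusses their scope, and the Appendix contains the proofs.

## 2 Asymptotic behavior of posterior

**Notation.** The quantities $K,D,R,E$ may depend on $n$. The letters $c,C$ denote positive constants that may change from line to line; they are absolute unless stated otherwise. Intervals are intervals of integers. We write $\|x\|_I^2=\sum_{i\in I}x_i^2$ and $\varepsilon(I)=\sum_{i\in I}\varepsilon_i$. The asymptotic statements use one assumption.

**(A1)** $2\le K\le L$, and $L\ge n^\gamma$ for a fixed $\gamma>0$.

### 2.1 Limits for every prior

We first record the standard benchmarks in the form that we need.

**Proposition 1 (Benchmarks).** *Under (A1), if a sequence of priors attains $(R,E)$, then $R\ge cR_0$ and $E\ge\frac14\log L$ for all large $n$.*

### 2.2 Limits for non-segmental priors

The main lower bound is non-asymptotic.

**Theorem 1 (Contraction forces detection errors).** *There is an absolute constant $C_1$ with the following property. Let $K\le L$ and $1\le R\le E$, and suppose that*
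$$\phi:=\exp\{-C_1(\sqrt{RE}+E/D)\}\ \ge\ K^{-1/2}.$$
*If a non-segmental prior satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\Pi\{\|\vartheta-\theta\|^2>KR\mid y\}\le\tfrac1{100},$$
*then*
$$\sup_{\theta\in\Theta_E}\mathbb E_\theta\Pi\{\operatorname{err}(\vartheta,\theta)>\phi K\mid y\}>\tfrac1{100}.$$

For example, assume (A1) with $K\asymp L$ and $D\ge\log n$. A minimax posterior has $R=O(1)$. If $E$ is any fixed multiple of $\log n$, Theorem 1 gives at least $Ke^{-O(\sqrt{\log n})}=K^{1-o(1)}$ errors.

### 2.3 Simultaneous contraction and consistency

**Theorem 2 (Attainment).** *There are absolute constants $a_1,a_2,a_3,C_2$ such that, under (A1) and for $R_0\le R\le2\log n$, prior (1) attains $(C_2R,E)$ in each of the following cases:*

*(a) $\mathcal H=\mathcal H_1$ and $RE\ge C_2\log^2n$;*

*(b) $\mathcal H=\mathcal H_1$ and $E\ge C_2D\log n$;*

*(c) $\mathcal H=\mathcal H_2$ and $E\ge C_2\log n$.*

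*In case (b), moreover, $\inf_{\theta\in\Theta_E}\mathbb E_\theta\Pi\{S(\vartheta)=S(\theta)\mid y\}\to1$.*

No upper bound on the true levels or jumps is needed.

Case (b), with $D=1$ and $R=R_0$, covers the nearly black class of Zhong et al. Since $\|d(\vartheta)-d(\theta)\|\le2\|\vartheta-\theta\|$, the jump heights contract at squared-error rate $K\log(en/K)$. The same prior selects exactly above the cut-off $C\sqrt{\log n}$. This holds in the original model and for growing $K$, with no factor $\sqrt K$ in the cut-off. By Proposition 1, the order of this cut-off is optimal.

Together, the results describe all attainable pairs. Let
$$E_*(R)=\log n\cdot\max\{1,\ \min(D,\ R^{-1}\log n)\}.$$

**Corollary 1 (The attainable region).** *Under (A1), there are constants $c,C>0$, depending only on $\gamma$, such that the following hold.*

*(i) If non-segmental priors attain $(R,E)$, then $R\ge cR_0$ and $E\ge cE_*(R)$ for all large $n$.*

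*(ii) If $R\ge CR_0$ and $E\ge CE_*(R)$, then some non-segmental priors attain $(R,E)$.*

*(iii) For unrestricted priors, (i) and (ii) hold with $\log n$ in place of $E_*(R)$.*

*Proof.* Proposition 1 gives $R\ge cR_0\ge c$ and $E\ge c\log n$. If $K\le\sqrt L$ or $R>E$, then $R\ge c\log n$, and (i) follows. Otherwise apply Theorem 1 with $R'=\max(R,1)$. Consistency forces $\phi<K^{-1/2}$, so $\sqrt{R'E}+E/D\ge c\log n$. This proves (i).

For (ii), apply Theorem 2 with $\min(R/C_2,2\log n)$ in place of $R$. Use case (b) if $D\le R^{-1}\log n$, and case (a) otherwise. Part (iii) follows from Proposition 1 and case (c). ∎

Thus, among minimax posteriors, the non-segmental restriction multiplies the best threshold for $Dh^2$ by a factor of order
$$\min\Big\{D,\ \frac{\log n}{\log(eL/K)}\Big\}.$$

## 3 Discussion

i.) The loss comes from the uniform placement of the jumps. The priors in cases (a) and (c) of Theorem 2 differ only in a condition on segment lengths. No choice of slab, dimension prior or dependence among heights can replace that condition. For bounded $D$ the loss is only a constant factor, so it does not appear in rates over nearly black vectors.

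ii.) Theorem 1 concerns the posterior itself, a data-independent prior, and squared error for the curve. It does not cover empirical Bayes priors or estimators obtained by post-processing, such as the 3-sigma rule of Zhong et al. Prior (1) is tuned to $K,D,R,E$, which the lower bound permits. We do not claim adaptation, sharp constants, or sharpness of the error fraction $\phi$ below the consistency threshold.

# Appendix

## A.1 Proofs

### A.1.1 Proof of Proposition 1

Split $\{1,\dots,n\}$ into $\lfloor L\rfloor$ blocks with lengths in $[D,2D]$. A *box* is a positive multiple of the indicator of a block.

Boxes of squared norm $2E$ belong to $\Theta_E$, as does $0$. The uniform mixture of their laws has $\chi^2$-divergence $(e^{2E}-1)/\lfloor L\rfloor$ from $N(0,I_n)$. This tends to zero along any subsequence on which $E\le\frac14\log L$. Consistency, however, would make the event $S(\vartheta)\neq\emptyset$ a consistent randomized test. This proves the bound on $E$.

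Next form $k=\lfloor K/2\rfloor$ groups of $G=\lfloor L/k\rfloor\ge\max(2,L/K)$ blocks. Independently in each group, put a box of squared norm $a=\frac1{10}\log G$ on a uniformly chosen block. The resulting curve is in $\Theta$.

Under pure noise, the $G$ likelihood ratios of a group have mean $1$ and variance $e^a-1$. Their expected maximum is at most $1+\sqrt{G(e^a-1)}$. So any rule identifies the block with probability at most $G^{-1}\{1+\sqrt{G(e^a-1)}\}\le0.7$.

Decode $\vartheta$ by the nearest box in each group. With probability at least $0.2$, at least $k/10$ groups are decoded wrongly. Each contributes at least $a/2$ to $\|\vartheta-\theta\|^2$. Hence $KR\ge ka/20\ge cKR_0$ for large $n$. ∎

### A.1.2 Proof of Theorem 1

We use two forms of the inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ for smooth $f$. It holds for a standard Gaussian vector. It also holds for independent $[0,1]$-valued variables when $f$ is convex. See Boucheron, Lugosi and Massart (2013, Theorems 3.20 and 3.17). We also use a consequence of Chebyshev's inequality:
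$$\mathbb P(Y\le x)\ge\tfrac12\quad\Longrightarrow\quad\mathbb EY\le x+2\sqrt{\operatorname{Var}Y}.\tag{2}$$

Suppose that both suprema in the theorem are at most $1/100$. Put
$$\Psi=\sqrt{RE}+E/D,\qquad\Delta=\sqrt\phi,\qquad m=K\Delta.$$
For large $C_1$ we have $K^{-1/4}\le\Delta\le\min(1/100,1/E)$, and hence $\sqrt K\,E\le m$. Also $K\ge e^{2C_1}$, so $K$ and $m$ are as large as we wish. The constants $C$ below do not depend on $C_1$.

Let $N=\lfloor K/3\rfloor$, and consider the cells $W_j=(3(j-1)D,3jD]$ for $j\le N$. Let $b_j$ equal $h$ on the middle third of $W_j$ and $0$ elsewhere, so that $\|b_j\|^2=E$. For $A\subset\{1,\dots,N\}$ put $\theta_A=\sum_{j\in A}b_j$. Then $\theta_A\in\Theta_E$, and all its multiples lie in $\Theta$. Define
$$\mathcal B=\{\vartheta:\|\vartheta\|\le5\sqrt{KE}\},\qquad \lambda_\theta(\vartheta)=\exp\{\langle\varepsilon,\vartheta\rangle-\tfrac12\|\vartheta-\theta\|^2\},$$
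$$X(\theta)=\log\int_{\mathcal B}\lambda_\theta\,d\pi,\qquad F(\theta)=\mathbb E_\varepsilon X(\theta).$$
The posterior given $y=\theta+\varepsilon$ is proportional to $\lambda_\theta\,d\pi$. Contraction at $0$ gives $\pi(\mathcal B)>0$, so $X$ is finite.

**Step 1: fluctuations.** As a function of $\varepsilon$, $X(\theta)$ is $5\sqrt{KE}$-Lipschitz. So $\operatorname{Var}X(\theta)\le25KE$ for fixed $\theta$. The function
$$x\mapsto F\Big(\sum_jx_jb_j\Big)+\tfrac12E\|x\|^2$$
is convex, with gradient of norm at most $5\sqrt K\,E$. Therefore, if $A$ includes its elements independently of each other and of $\varepsilon$,
$$\operatorname{Var}X(\theta_A)\le CKE^2\le Cm^2.\tag{3}$$

**Step 2: contraction bounds the variation of $F$.** Let $\theta,\theta'$ lie on the line segment from $0$ to $\theta_A$, with $\|\theta-\theta'\|^2\le KR$. The ball $\{\|\vartheta-\theta\|^2\le KR\}$ lies in $\mathcal B$. With probability at least $0.98$, its posterior mass given $\theta+\varepsilon$ is at least $1/2$. On the ball, $\lambda_{\theta'}\ge e^{-3KR/2}\lambda_\theta$. Thus
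$$\mathbb P\{X(\theta)-X(\theta')\le\tfrac32KR+\log2\}\ge0.98.$$
By (2), Step 1 and symmetry, $|F(\theta)-F(\theta')|\le CKR$. At most $\lceil\sqrt{E/R}\rceil$ such steps join $0$ to $\theta_A$. Hence
$$|F(\theta_A)-F(0)|\le CK\sqrt{RE}\quad\text{for every }A.\tag{4}$$

**Step 3: compressing bumps.** Fix $A$ and $\varepsilon$. For $J\subset A^c$ let $B=A\cup J$. Given $\vartheta$, call cell $j$ *clean* in either of two situations:

- $j\notin B$ and $S(\vartheta)\cap W_j$ is empty;
- $j\in B$ and $S(\vartheta)\cap W_j$ consists of two points, one within $D/4$ of each change-point of $b_j$.

Let $T$ be the set of the other cells, so that $|T|\le\operatorname{err}(\vartheta,\theta_B)$. Put
$$e_j=\|\vartheta-\theta_B\|_{W_j}^2+E\,1\{j\in T\},\qquad M_j=D^{-1/2}\max_{I\subset W_j}|\varepsilon(I)|,$$
where the maximum is over intervals. Define
$$G_J=\Big\{\vartheta:\ \|\vartheta-\theta_B\|^2\le KR,\ \ |T|\le\phi K,\ \ \sum_{j\in J}e_j\le800\,mR\Big\}.$$
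We claim that
$$\sum_{J\subset A^c}e^{-\kappa_J}\int_{G_J}\lambda_{\theta_{A\cup J}}\,d\pi\le e^{X(\theta_A)},\qquad \kappa_J=C\Psi\Big\{m+\sum_{j\in J}(1+M_j^2)\Big\}.\tag{5}$$

Let $w=\lceil D/E\rceil\le D$, so that $wh^2\le\min(1+h^2,E)$. A *compression* $\vartheta'$ of $\vartheta\in G_J$ keeps the sequence of levels and moves the two change-points in each cell $j\in J\setminus T$. The first goes to any point of the first third of $W_j$. The second goes to any of the next $w$ points. There are $(Dw)^{|J\setminus T|}$ compressions.

In such a cell, the three levels $v_1,v_2,v_3$ satisfy $Dv_1^2,\ D(v_2-h)^2,\ Dv_3^2\le2e_j$. Consequently,
$$\|\vartheta'-\theta_A\|^2_{W_j}\le10e_j+2wh^2,$$
$$\Big|\sum_{i\in W_j}\varepsilon_i(\vartheta'_i-\vartheta_i)\Big|\le\sqrt D\,(|v_2-v_1|+|v_3-v_2|)M_j\le2\sqrt E\,M_j+e_j+8M_j^2.$$
In a cell $j\in J\cap T$ nothing moves, and $\|\vartheta'-\theta_A\|_{W_j}^2\le2e_j$. Outside the cells of $J$, we have $\vartheta'=\vartheta$ and $\theta_A=\theta_B$.

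These bounds give $\|\vartheta'-\theta_A\|^2\le10KR+2NE\le11KE$, so $\vartheta'\in\mathcal B$. Since $R$, $\sqrt E$ and $h^2$ are at most $\Psi$, they also give
$$\lambda_{\theta_A}(\vartheta')\ge e^{-\kappa_J/2}\lambda_{\theta_B}(\vartheta),\tag{6}$$
provided that the constant in $\kappa_J$ is large enough.

Now condition on the sequence of levels. Under $\pi$, all placements of the change-points then have equal probability. This is the only use of the non-segmental property.

Given $\vartheta'$ and the pair $(T,J\cap T)$, the set $J\setminus T$ is determined: it consists of the cells outside $A\cup T$ that meet $S(\vartheta')$. There are then at most $D^{2|J\setminus T|}$ possibilities for $\vartheta$. The number of pairs $(T,J\cap T)$ is at most
$$\sum_{i\le\phi K}\binom Ni2^i\le\Delta^{-\phi K}(1+2\Delta)^N\le e^{2m}.$$
Average (6) over compressions, multiply by $E^{-|J|}$, and sum over $J$ and $\vartheta$. Then integrate over the levels. Because $D^2/(Dw)\le E$, we obtain
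$$\sum_JE^{-|J|}e^{-\kappa_J/2}\int_{G_J}\lambda_{\theta_{A\cup J}}\,d\pi\le e^{2m}e^{X(\theta_A)}.$$
Since $2m+|J|\log E\le\kappa_J/2$, this proves (5).

**Step 4: accurate detection makes $F$ decrease.** Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$, and put $A_p=\{j:U_j\le p\}$. Fix $p\in[1/4,1/2]$, and take $A=A_p$, $B=A_{p+\Delta}$ and $J=B\setminus A$.

Draw $\vartheta$ from the posterior given $\theta_B+\varepsilon$. The first two conditions defining $G_J$ hold with probability at least $0.98$. They imply $\sum_je_j\le KR+\phi KE\le2KR$. Given $(B,\varepsilon,\vartheta)$, the $e_j$ are fixed, and each $j\in B$ lies in $J$ with probability at most $4\Delta$. By Markov's inequality, $\mathbb P(\vartheta\in G_J)\ge0.97$. So, with probability at least $0.94$,
$$\int_{G_J}\lambda_{\theta_B}\,d\pi\ge\tfrac12e^{X(\theta_B)}.$$

Given $(A,\varepsilon)$, each value of $J$ has probability at most $(2\Delta)^{|J|}$. By (5) and Markov's inequality, with probability at least $0.99$,
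$$e^{-\kappa_J}\int_{G_J}\lambda_{\theta_B}\,d\pi\le100\,(2\Delta)^{|J|}e^{X(\theta_A)}.$$

The size $|J|$ is binomial with mean between $m/4$ and $m$. Also $\mathbb EM_j^2\le16$ by Doob's inequality. Thus $|J|\ge m/8$ and $\kappa_J\le C\Psi m$ with probability at least $0.98$. On the intersection of the three events,
$$X(\theta_B)-X(\theta_A)\le-\frac m8\log\frac1{2\Delta}+C\Psi m.$$
By (2) and (3), the same bound, with a larger $C$, holds for $\mathbb EF(\theta_{A_{p+\Delta}})-\mathbb EF(\theta_{A_p})$.

Sum over $p=\frac14+i\Delta$ for $0\le i<\lceil1/(4\Delta)\rceil$. The left sides telescope to at least $-CK\Psi$, by (4). Hence $\log\{1/(2\Delta)\}\le C\Psi$. But $\log(1/\Delta)=C_1\Psi/2$ and $\Psi\ge1$. This is a contradiction for large $C_1$. ∎

### A.1.3 Proof of Theorem 2

We need four lemmas. For the true curve $\theta$, write
$$u=\vartheta-\theta,\qquad\ell(\vartheta)=\langle\varepsilon,u\rangle-\tfrac12\|u\|^2.$$
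Let $\rho_0(x)=\min\{R|x/s|^{4/5},a_2\log n\}\le\rho(x)$. Both functions are even, subadditive and non-decreasing in $|x|$. Put $P(v)=\sum_i\rho(d_i(v))$ and $P_0(v)=\sum_i\rho_0(d_i(v))$. Note that
$$R\ge1,\qquad Le^{-R}\le K/e,\qquad KR\ge\log(eL)\to\infty.$$

The first lemma combines a weighted union bound, as in Birgé and Massart (2001), with an interpolation bound of the type used by Mammen and van de Geer (1997).

**Lemma 1 (Noise).** *For each $\eta\in(0,1)$ there is $C_\eta\ge1$ such that, with probability at least $1-2/(KR)$, every $v\in\mathbb R^n$ satisfies*
$$\langle\varepsilon,v\rangle\le\eta\|v\|^2+C_\eta R(K+|S(v)|)+\sum_{i\in S(v)}\min\{\eta R|d_i(v)/s|^{4/5},\ C_\eta\log n\}.$$

*Proof.* Cut $\{1,\dots,n\}$ into blocks at the multiples of $D$. Let $\mathsf P$ be the projection onto the curves whose change-points lie in the union of a set of $k_1$ block boundaries and a set of $k_2$ arbitrary points. Then $\mathbb Ee^{\|\mathsf P\varepsilon\|^2/4}\le2^{(k_1+k_2+1)/2}$. Summing over both sets with weights $e^{-Rk_1}n^{-k_2}$ gives at most
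$$\sqrt2\,(1+\sqrt2e^{-R})^L(1+\sqrt2/n)^n\le e^{3K}.$$
So, with probability at least $1-e^{-KR}$, all these projections satisfy
$$\tfrac14\|\mathsf P\varepsilon\|^2\le Rk_1+k_2\log n+4KR.\tag{7}$$

For a block $b$, let $Z_b$ be the maximum of $|\varepsilon(I)|/(R^{1/2}D^{1/10}|I|^{2/5})$ over intervals $I\subset b$. The variable $\sqrt RZ_b$ is stochastically dominated by the $2/5$-Hölder seminorm of Brownian motion on $[0,1]$. That seminorm has Gaussian tails by Fernique's theorem. Hence $\mathbb EZ_b^{40}1\{Z_b>C_0\}\le e^{-2R}$ for an absolute $C_0\ge1$.

The blocks are independent, and there are at most $2L$ of them. So $\sum_bZ_b^{20}1\{Z_b>C_0\}$ has mean and variance at most $K/R$. With probability at least $1-1/(KR)$,
$$\sum_bZ_b^{20}1\{Z_b>C_0\}\le2K.\tag{8}$$

Assume (7) and (8), and split $S(v)$ arbitrarily into $S_1$ and $S_2$. Call a block *used* if it meets $S_1$. Let $\mathsf P$ correspond to the boundaries of the used blocks and the points of $S_2$. By (7),
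$$\langle\varepsilon,\mathsf Pv\rangle\le\eta\|\mathsf Pv\|^2+\eta^{-1}(2R|S_1|+|S_2|\log n+4KR).$$

The remainder $x=v-\mathsf Pv$ vanishes outside the used blocks. For a used block put $V_b=\sum_{i\in S_1\cap b}|d_i(v)|$. Since $x$ has mean zero between consecutive cuts, $x1_b$, extended by zero, has total variation at most $3V_b$.

On $b$ write $x=\int_0^\infty(1\{x>t\}-1\{x<-t\})\,dt$, and split these level sets into maximal intervals. Their total length integrates to at most $\sqrt D\|x\|_b$. Their number integrates to at most $3V_b/2$. Hölder's and Young's inequalities give
$$\begin{aligned}\langle\varepsilon,x1_b\rangle&\le2RZ_b\,(\|x\|_b^2/R)^{1/5}(V_b/s)^{3/5}\\&\le\eta\|x\|_b^2+\eta R(V_b/s)^{4/5}+C_\eta RZ_b^{20},\end{aligned}$$
where the Young weights are $\frac15+\frac34+\frac1{20}=1$.

Sum over the at most $|S_1|$ used blocks. Apply (8), the subadditivity of $t^{4/5}$, and $\|v\|^2=\|\mathsf Pv\|^2+\|x\|^2$. Choosing the best split proves the lemma. ∎

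Let $\theta\in\Theta$ have change-points $\tau_j$ and jumps $H_j$. For integers $t=(t_j)$ with $|t_j-\tau_j|<D/2$, let $\theta^t$ be the curve with the levels of $\theta$ and the change-points $t_j$.

**Lemma 2 (Alignment).** *For every $\vartheta$ there is such a $t$, with $t_j=\tau_j$ or $t_j\in S(\vartheta)$ for each $j$, for which $z=\theta^t-\theta$ and $v=\vartheta-\theta^t$ satisfy*
$$\|z\|^2+\|v\|^2\le13\|u\|^2,\qquad P(\vartheta)-P(\theta)\ge\tfrac1{30}P_0(v)-\tfrac18\|u\|^2-CKR.$$

*Proof.* Let $D'=\lceil D/2\rceil$. Let $\alpha_j$ minimize $|u_i|$ on $(\tau_j-D',\tau_j]$, and let $\beta_j$ minimize it on $(\tau_j,\tau_j+D']$. Put $\omega_j=|u_{\alpha_j}|+|u_{\beta_j}|$. Then $D\sum_j\omega_j^2\le8\|u\|^2$, and the ranges $[\alpha_j,\beta_j)$ are disjoint.

Fix $j$ and drop it from the notation. Let $x_1,x_2,\dots$ be the jumps of $\vartheta$ in $[\alpha,\beta)$, with $x_1$ the largest in size. Take $x_1=0$ if there are none. Put
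$$V=\sum_{i\ge2}|x_i|,\qquad Q=\sum_{i\ge2}\rho_0(x_i)\ge\rho_0(V).$$
We have $\sum_i\rho(x_i)\ge\rho(\sum_ix_i)+Q/5$. This is immediate if $\rho(x_1)=a_2\log n$. Otherwise no term is capped, and it follows from
$$(|x_1|+V)^{4/5}\le|x_1|^{4/5}+\tfrac45\sum_{i\ge2}|x_i|^{4/5}.$$
Since $|\sum_ix_i-H|\le\omega$, we get
$$\sum_i\rho(x_i)-\rho(H)\ge Q/5-\rho(\omega).\tag{9}$$

If $V+\omega<|H|/2$, let $t_j$ be the position of $x_1$. Where $z\neq0$ between $\tau_j$ and $t_j$, we have $|u_i|\ge|H|-V-\omega\ge|z_i|/2$. The jumps of $v$ in the range are $x_1-H,x_2,\dots$, and they contribute at most $2Q+\rho(\omega)$ to $P_0(v)$.

Otherwise let $t_j=\tau_j$. Then $|H|\le2(V+\omega)$ and $|x_1|\le3(V+\omega)$. The range contributes at most $\rho_0(H)+\rho_0(x_1)+Q\le6Q+5\rho(\omega)$.

In both cases $|z|\le2|u|$ and $|v|\le3|u|$ pointwise, which gives the first claim. Outside the ranges, $v$ and $\vartheta$ have the same jumps. So (9) yields
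$$P(\vartheta)-P(\theta)\ge\tfrac1{30}P_0(v)-2\sum_j\rho(\omega_j).$$
Finally, $\rho(\omega)\le R+2\sqrt{RD}\,\omega$. By Cauchy–Schwarz,
$$2\sum_j\rho(\omega_j)\le2KR+4\sqrt{8KR}\,\|u\|\le\tfrac18\|u\|^2+CKR.\qquad∎$$

Put $m_j=\lceil\min(D/2,H_j^{-2})\rceil$ and $\delta=\sqrt{K/n}$. Let $\mathcal N$ consist of the curves obtained from $\theta$ by moving each $\tau_j$ to a point of $[\tau_j,\tau_j+m_j)$ and changing each level by at most $\delta$.

**Lemma 3 (Local mass).** *There are absolute constants $a_1,C_3$ such that, for every sufficiently large constant $a_2$,*
$$\int e^{\ell+\|u\|^2/4}\,d\mu\le e^{C_3KR}\int_{\mathcal N}e^\ell\,d\mu$$
*with probability tending to one, uniformly over $\theta\in\Theta$.*

*Proof.* We compare both integrals with
$$\mathcal V=n^{-1/2}e^{-P(\theta)}\prod_j(m_j/D).$$

*The right side.* On $\mathcal N$ we have $\|u\|\le2\sqrt K$. Since $\delta\le s$, we also have $P(\vartheta)\le P(\theta)+4KR$. Moreover, $\delta/s=\sqrt{K/(LR)}\ge e^{-R}$. Summing over positions and integrating over levels gives $\mu(\mathcal N)\ge e^{-CKR}\mathcal V$.

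Let $\bar u$ be the $\mu$-average of $u$ over $\mathcal N$. By Jensen's inequality,
$$\int_{\mathcal N}e^\ell d\mu\ge\mu(\mathcal N)\,e^{\langle\varepsilon,\bar u\rangle-2K}.$$
Since $\|\bar u\|\le2\sqrt K$, this is at least $e^{-CKR}\mathcal V$ with probability at least $1-e^{-KR}$.

*The left side.* Take $\eta=1/312$, $a_1=C_\eta+1$ and $a_2\ge C_\eta/\eta$. We have $|S(v)|\le K+|S(\vartheta)|$ and $\sum_id_i(v)^2\le4\|v\|^2$. On the event of Lemma 1, Lemma 2 therefore gives
$$e^{\ell+\|u\|^2/4-P(\vartheta)}\le e^{CKR-P(\theta)}\cdot e^{\langle\varepsilon,z\rangle-2\eta\|z\|^2}\cdot e^{C_\eta R|S(\vartheta)|-\eta\|v\|^2}\prod_if(d_i(v)),\tag{10}$$
where $f(x)=\exp\{-\eta\rho_0(x)-\eta x^2/4\}$.

Where $\rho_0$ is capped, $f(x)\le n^{-1}e^{-\eta x^2/4}$. Elsewhere, $f(x)\le C\min(1,s^2/x^2)$. Hence
$$\int f(x)\,dx\le Cs,\qquad f(H_j)\le CRm_j/D.$$

For fixed $t$, integrate the right side of (10) against $e^P\mu$, over the curves with $t_j\in S(\vartheta)$ whenever $t_j\ne\tau_j$. Integrating $e^{-\eta\|v\|^2}$ over $\vartheta_1$ gives at most $Cn^{-1/2}$. The remaining integral factorizes over positions:

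- Each position outside $t$ contributes at most $1+Ce^{-R}/D$. The product of these factors is at most $e^{CK}$.
- Position $t_j$ contributes at most $C/D+1\{t_j=\tau_j\}f(H_j)$.

It remains to sum over $t$. Write $z=\sum_jz_j$, where $z_j$ equals $\pm H_j$ between $\tau_j$ and $t_j$. Put
$$\xi_j=\max_{t_j}\{\langle\varepsilon,z_j\rangle-\eta\|z_j\|^2\}\ge0.$$
Since $\sum_{t_j}e^{-\eta\|z_j\|^2}\le Cm_j$, the sum over $t_j$ contributes at most $CRe^{\xi_j}m_j/D$.

The $\xi_j$ depend on disjoint sets of coordinates of $\varepsilon$. The maximal inequality for exponential martingales gives $\mathbb P(\xi_j>x)\le2e^{-2\eta x}$, so $\mathbb Ee^{\eta\xi_j}\le3$. Thus $\sum_j\xi_j\le CKR$ with probability at least $1-e^{-KR}$. The left side is then at most $e^{CKR}\mathcal V$. ∎

Let $\Pi_{\mathcal H}$ be the posterior under $1_{\mathcal H}\mu$. The last lemma is a contour argument of Peierls type: we repair one faulty stretch of $\vartheta$ and compare weights.

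**Lemma 4 (Detection).** *Take $a_2$ large enough, and then $C_2$ large enough. In each case of Theorem 2, uniformly over $\theta\in\Theta_E$,*
$$\mathbb E_\theta\Pi_{\mathcal H}\{\operatorname{err}(\vartheta,\theta)>0\mid y\}\to0.$$
*In case (b), the same holds for the event $S(\vartheta)\ne S(\theta)$.*

*Proof.* With probability at least $1-1/n$, all intervals satisfy $\varepsilon(I)^2\le6|I|\log n$. On this event, a vector $x$ that is constant on each of $k$ disjoint intervals, and zero elsewhere, satisfies
$$|\langle\varepsilon,x\rangle|\le\tfrac14\|x\|^2+6k\log n.\tag{11}$$

Put $r=1$ in case (b), and $r=\lceil D/4\rceil$ otherwise. In all cases,
$$D\ge4r-3,\qquad rh^2\ge\tfrac18C_2\log n,\qquad n^{-C_4}\le g\le1,$$
where $C_4=2a_1+a_2+1$. In cases (b) and (c), curves in $\mathcal H$ have segments of length at least $2r-1$. In case (a), $Rh/(2s)=\sqrt{RE}/2\ge a_2\log n$, so $g$ equals a constant $g_*\le n^{-a_2}$ on $\{|x|\ge h/2\}$.

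Call $\tau\in S(\theta)$ and $t\in S(\vartheta)$ *matched* if both of the following hold:

- $t$ is the only change-point of $\vartheta$ with $|t-\tau|<r$;
- the levels of $\vartheta$ on the two sides of $t$ are within $h/8$ of the corresponding levels of $\theta$ at $\tau$.

Regard $(0,0)$ and $(n,n)$ as matched pairs too. It suffices to show that every change-point of both curves is matched.

Otherwise there are consecutive matched pairs $(\tau,t)$ and $(\tau',t')$ enclosing $k$ change-points of $\theta$ and $p$ of $\vartheta$, with $k+p\ge1$. Fix the two pairs and $p$, and put $I=(t,t']$. We show that this event has $\Pi_{\mathcal H}$-probability at most $n^{-10(k+p)}$. A union bound over the $O(n^4)$ choices of pairs and over $p$ then finishes the proof.

*The loss of fit.* Call a position $x$ *costly* if $|u_i|>h/8$ throughout $(x-r,x]$ or throughout $(x,x+r]$.

Suppose that one of the $k$ enclosed true change-points is not costly. Then $\vartheta$ is within $h/8$ of $\theta$ at a site on each side of it, and must jump between these sites. If this were its only jump at distance less than $r$, the point would be matched. So it has at least two such jumps.

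In cases (b) and (c) two such jumps cannot occur, and all $k$ points are costly. In these cases the $p$ enclosed change-points of $\vartheta$ are costly as well. Indeed, such a jump has size at least $h/2$. If it were not costly, $\theta$ would jump between two well-fitted sites on its two sides, and this would give a match.

Let $q=k+p$ in cases (b) and (c). In case (a), let $q$ be the number of costly points among the $k$ true ones; then $k-q\le p/2$. The windows $(x-r,x+r]$ of the $q$ points lie in $I$ and cover each site at most four times. Thus
$$\|u\|_I^2\ge qrh^2/256.$$
On the possibly empty intervals $(t,\tau]$ and $(\tau',t']$ we have $|u_i|\ge7h/8$. Thus also
$$\|u\|_I^2\ge49\kappa,\qquad\text{where }\kappa=h^2\{(\tau-t)_++(t'-\tau')_+\}/64.$$
Let $\ell_I$ be the part of $\ell$ coming from $I$. On $I$, the vector $u$ has at most $k+p+3$ constant pieces. By (11),
$$\ell_I(\vartheta)\le-\kappa-\frac{qrh^2}{4096}-\tfrac18\|u\|_I^2+6(k+p+3)\log n.\tag{12}$$

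*The repair.* Fix values of $\vartheta$ outside $I$ that are compatible with the event. Consider the curves $\vartheta'$ with the same outside values that are built as follows. Extend the two outer levels up to $\max(t,\tau)$ and from $\min(t',\tau')$ onward; at an end of the sample there is nothing to extend. In between, use the $k$ true change-points, with $k+1$ levels each within $1/n$ of the true level.

The new jumps have size at least $h/2$. The inner segments have length at least $D-2(r-1)\ge2r-1$, and the outer segments do not shrink. So $\vartheta'\in\mathcal H$. Also $\|\vartheta'-\theta\|_I^2\le\kappa+1$, and (11) gives
$$\ell_I(\vartheta')\ge-\kappa-1-6(k+3)\log n.\tag{13}$$

*The comparison.* For a given set of change-points, $\mu$ has density $\prod_{i\in S(\vartheta)}g(d_i)$ with respect to Lebesgue measure on the levels. The faulty curves have at most $n^p$ sets of inner change-points. Integrating $e^{-\|u\|_I^2/8}$ over their $p+1$ inner levels gives at most $(8\pi)^{(p+1)/2}$. The repaired levels fill a volume $(2/n)^{k+1}$.

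By (12) and (13), the ratio of faulty to repaired posterior weight is at most
$$n^{C_5(k+p)}\,e^{-qrh^2/4096}\,\Gamma.$$
Here $C_5$ is absolute and does not depend on $a_1$ or $a_2$, and $\Gamma$ bounds the ratio of the products of $g$.

In cases (b) and (c) we may take $\Gamma=n^{C_4(k+2)}$, and $q=k+p$. In case (a) we may take
$$\Gamma=g_*^{\,p-k}\le g_*^{\,p/2-q}\le n^{-a_2p/2+C_4q},$$
and $k+p\le q+3p/2$. Choose $a_2\ge3(C_5+10)$ and then $C_2$ large. In all three cases the ratio is at most $n^{-10(k+p)}$. Integrating over the outside values proves the required bound. ∎

*Proof of Theorem 2.* Fix $a_1,a_2$ as in Lemmas 3 and 4, and put $a_3=C_3+1$. Let $\widetilde\Pi$ be the posterior under $(1_{\mathcal H}+e^{-a_3KR})\mu$. This measure lies between $e^{-a_3KR}\mu$ and $2\mu$. On the event of Lemma 3,
$$\int e^{\|u\|^2/4}\,d\widetilde\Pi\le2e^{(2C_3+1)KR}.\tag{14}$$
For large $C_2$, Markov's inequality gives contraction of $\widetilde\Pi$ at rate $C_2KR$, uniformly over $\Theta$.

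If $\theta\in\Theta_E$, then $\mathcal N\subset\mathcal H_2\subset\mathcal H_1$. Indeed, curves in $\mathcal N$ have jumps of size at least $h-2\delta\ge h/2$, and segments of length at least $\lfloor D/2\rfloor+1\ge2\lceil D/4\rceil-1$. By Lemma 3, $\widetilde\Pi$ is then within $e^{-KR}$ of $\Pi_{\mathcal H}$ in total variation. Lemma 4 gives the detection statements for $\widetilde\Pi$.

Finally, $\Pi$ is obtained by reweighting $\widetilde\Pi$ with $W=\exp\{(\|\theta\|_*-\|\vartheta\|_*)/n^2\}$. We have
$$|\log W|\le2n^{-3/2}\|u\|\le n^{-3/2}(1+\|u\|^2).$$
By (14), Jensen's inequality and $KR\le2n\log n$,
$$\int|W-1|\,d\widetilde\Pi\le\exp(Cn^{-3/2}KR)-1\to0.$$
So the total variation distance between $\Pi$ and $\widetilde\Pi$ tends to zero, uniformly over $\theta\in\Theta$ on the event of Lemma 3. ∎
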